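\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hell}{d_{\mathrm{Hell}}}

\title{A short proof of the approximation theorem for\\ Bayesian inverse problems with TV-Gaussian priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference in a function space has to be discretized, and one needs to know that the discretized posteriors converge. Yao, Hu and Li proved convergence in the Hellinger distance for a class of hybrid priors that includes their TV-Gaussian prior. Their proof, like the later proofs of related results, spends much of its effort on the normalization constant of the approximate posterior. In this note we remove that constant with one application of the inequality of arithmetic and geometric means. What remains is a pointwise bound on the difference of two exponentials. The proof uses no growth condition, no Gaussian estimate and no convergence theorem for integrals, and it gives an explicit error bound. The same inequality yields the Lipschitz dependence on the data and the convergence of basis truncations.
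\end{abstract}

\noindent{\it Keywords}: Bayesian inference, Hellinger distance, hybrid prior, total variation.

\section{Introduction}\label{sec:intro}

In the Bayesian approach to inverse problems, the solution is a probability measure on the space of unknowns. When the unknown is a function, only a finite dimensional approximation of this measure can be computed, so it matters whether the approximations converge as they are refined. For Gaussian priors this is well understood~\cite{CDS,Stuart}. The total variation (TV) prior is a natural choice for functions with jumps, but it does not behave well under refinement~\cite{LS}. Yao, Hu and Li~\cite{YHL} therefore proposed the TV-Gaussian (TG) prior, in which the TV term reweights a Gaussian measure. Their main theorem~\cite[Theorem 2.3]{YHL} says that the approximate posteriors converge in the Hellinger distance if the errors in the data fidelity term and the regularization term are small outside a set of small measure. It has since been carried over to fractional versions of the prior~\cite{WDZ}.

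The difficulty in such results is that the two posteriors have different normalization constants, $Z$ and $Z'$. The usual proof~\cite{CDS,Sprungk,Stuart,YHL} bounds both constants from below, estimates $|Z-Z'|$, and splits the Hellinger integral into several terms. A shorter, qualitative argument was used by Latz~\cite{Latz} for perturbations of the data and by Huynh~\cite{Huynh} for approximate likelihoods. It applies dominated convergence once to the constants and once more to the normalized densities.

The work closest to ours comes from density approximation, where the Hellinger distance is bounded by the $L^2$ error between square roots of unnormalized densities. Such bounds appear in Birg\'e's treatment of histograms~\cite[Section 5.4.2]{Birge}, in Cui and Dolgov~\cite[Section 3.3]{CD}, in Westermann and Zech~\cite[Lemma 3.11]{WZ}, and recently in~\cite[Lemma 3.7]{PSD}. They are relatives of the Dunkl--Williams inequality for inner product spaces~\cite{DW}. The idea of using a bound of this type is thus not ours. Our observation is that one follows at once from $2\sqrt{ZZ'}\le Z+Z'$, and that it reduces the theorem of Yao, Hu and Li to a pointwise estimate. The complete proof is Eq.~\eqref{e:key} below together with the few lines after Theorem~\ref{th:3}.

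Section~\ref{sec:prior} contains this proof. It also derives the accompanying well-posedness and truncation results of~\cite{YHL}, none of which is used in the main proof. Section~\ref{sec:conclusions} concludes.

\section{The TV-Gaussian priors}\label{sec:prior}

We first fix the notation and prove the basic inequality. We then treat general hybrid priors, and finally the TV term.

\subsection{Problem setup}

Let $X$ be a separable Hilbert space and $\mu_0=N(0,C_0)$ a Gaussian measure on it. All maps are assumed measurable, and integrals against $\mu_0$ are over $X$. The unknown $u\in X$ is observed through $y=G(u)+\zeta$, where $G:X\to\R^m$ and $\zeta\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Writing $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|_2$, the data fidelity term is
\[
\Phi(u)=\Phi^y(u)=\tfrac12\|G(u)-y\|_\Sigma^2\ge0 .
\]
If the probability measures $\mu,\mu'$ have densities $p,p'$ with respect to $\mu_0$, their Hellinger distance is given by
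\[
\Hell(\mu,\mu')^2=\frac12\int\big(\sqrt p-\sqrt{p'}\big)^2d\mu_0=1-\int\sqrt{pp'}\,d\mu_0 .
\]

Now let $f,g:X\to(0,1]$, and put $Z=\int f^2d\mu_0$ and $Z'=\int g^2d\mu_0$. Both numbers lie in $(0,1]$, since a strictly positive function has a strictly positive integral. Let $\mu$ and $\mu'$ have the densities $f^2/Z$ and $g^2/Z'$. As $fg\ge0$ and $2\sqrt{ZZ'}\le Z+Z'$,
\begin{equation}\label{e:key}
\Hell(\mu,\mu')^2
=1-\frac{\int fg\,d\mu_0}{\sqrt{ZZ'}}
\le1-\frac{2\int fg\,d\mu_0}{Z+Z'}
=\frac{\int(f-g)^2\,d\mu_0}{Z+Z'} .
\end{equation}
The constant $Z'$ is now a positive summand of the denominator, so we may discard it.

\subsection{General hybrid priors}

Given a regularization term $R:X\to[0,\infty)$, the hybrid prior of~\cite{YHL} has density proportional to $\exp(-R)$ with respect to $\mu_0$. The corresponding posterior is
\begin{equation}\label{e:post}
\frac{d\mu^y}{d\mu_0}=\frac1Z\exp(-\Phi-R),\qquad Z=\int\exp(-\Phi-R)\,d\mu_0 .
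\end{equation}
The results of~\cite{YHL} are stated under various subsets of the following conditions.

\medskip
\noindent\textbf{Assumptions A.1.} (i) For each $\epsilon>0$, the function $\exp(-\epsilon\|u\|_X^2)\|G(u)\|_\Sigma$ is bounded on $X$. (ii) $G$ is Lipschitz on bounded sets.

\smallskip
\noindent\textbf{Assumptions A.2.} (i) $R$ is bounded below, and is normalized so that $R\ge0$. (ii) $R$ is bounded on bounded sets. (iii) $R$ is Lipschitz on bounded sets.

\medskip
We keep only A.2~(i) as a standing assumption. Each of the next four statements contains the statement with the same number in~\cite{YHL}.

\begin{theorem}\label{th:1}
Eq.~\eqref{e:post} defines a probability measure on $X$.
\end{theorem}

\begin{proof}
We have $0<\exp(-\Phi-R)\le1$, and hence $0<Z\le1$.
\end{proof}

\begin{theorem}\label{th:2}
For each $r>0$ there is a constant $C(r)$ such that
\[
\Hell(\mu^y,\mu^{y'})\le C(r)\|y-y'\|_\Sigma\qquad\text{whenever }\|y\|_2,\|y'\|_2<r .
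\]
If $h$ is a polynomially bounded map from $X$ to a separable Banach space, then $\int h\,d\mu^y$ is continuous in $y$.
\end{theorem}

\begin{proof}
Take $f=e^{-(\Phi^y+R)/2}$ and $g=e^{-(\Phi^{y'}+R)/2}$. The function $s\mapsto e^{-s^2/4}$ has Lipschitz constant $(2e)^{-1/2}<\frac12$, and $R\ge0$, so $|f-g|\le\frac12\|y-y'\|_\Sigma$ on $X$. Moreover,
\[
Z\ge z_r:=\int\exp\Big(-\tfrac12\big(\|G\|_\Sigma+r\|\Sigma^{-1/2}\|\big)^2-R\Big)d\mu_0>0 .
\]
Eq.~\eqref{e:key} gives the first claim with $C(r)=1/(2\sqrt{z_r})$.

A Gaussian measure has finite moments of every order, so $\|h\|$ is $\mu_0$-integrable. By dominated convergence, $\int he^{-\Phi^y-R}d\mu_0$ and $\int e^{-\Phi^y-R}d\mu_0>0$ are continuous in $y$, and so is their quotient.
\end{proof}

We come to the main theorem. Given approximations $\Phi_{N_1}$ of $\Phi$ and $R_{N_2}$ of $R$, let $\mu^y_{N_1,N_2}$ be the probability measure with
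\[
\frac{d\mu^y_{N_1,N_2}}{d\mu_0}\propto\exp(-\Phi_{N_1}-R_{N_2}) .
\]

\begin{theorem}\label{th:3}
Let $\Phi,\Phi_{N_1},R,R_{N_2}$ take values in $[0,\infty)$. Suppose that for each $\epsilon>0$ there are positive sequences $a_{N_1}(\epsilon)\to0$ and $b_{N_2}(\epsilon)\to0$ such that, for all $N_1,N_2$, the set
\[
X_\epsilon=\big\{u\in X:\ |\Phi(u)-\Phi_{N_1}(u)|\le a_{N_1}(\epsilon),\ |R(u)-R_{N_2}(u)|\le b_{N_2}(\epsilon)\big\},
\]
which may depend on $N_1,N_2$, satisfies $\mu_0(X_\epsilon)\ge1-\epsilon$. Then
\[
\Hell(\mu^y,\mu^y_{N_1,N_2})\to0\qquad\text{as }N_1,N_2\to\infty .
\]
\end{theorem}

\begin{proof}
The functions $f=e^{-(\Phi+R)/2}$ and $g=e^{-(\Phi_{N_1}+R_{N_2})/2}$ take values in $(0,1]$, so $|f-g|\le1$ everywhere. On $X_\epsilon$ we have $|f-g|\le\frac12(a_{N_1}(\epsilon)+b_{N_2}(\epsilon))$, because $s\mapsto e^{-s/2}$ is $\frac12$-Lipschitz on $[0,\infty)$. Hence Eq.~\eqref{e:key} gives
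\begin{equation}\label{e:rate}
\Hell(\mu^y,\mu^y_{N_1,N_2})^2\le\frac{\epsilon+\frac14\big(a_{N_1}(\epsilon)+b_{N_2}(\epsilon)\big)^2}{Z},
\end{equation}
where $Z>0$ does not depend on $N_1$, $N_2$ or $\epsilon$. Let $N_1,N_2\to\infty$, and then $\epsilon\to0$.
\end{proof}

This is the theorem of~\cite{YHL} at full strength. There $\Phi_{N_1}=\frac12\|G_{N_1}-y\|_\Sigma^2$ for an approximate forward map $G_{N_1}$, so $\Phi_{N_1}\ge0$. Also $R$ and $R_{N_2}$ satisfy A.2~(i) uniformly in $N_2$. Subtracting their common lower bound makes them nonnegative and changes neither the measures nor $X_\epsilon$. The remaining hypotheses in~\cite{YHL}, the uniform versions of A.1~(i) and A.2~(ii), are not needed. The proof is valid on any probability space $(X,\mu_0)$.

We now list the steps of the earlier arguments that have disappeared.
\begin{itemize}
\item The proof in~\cite{YHL} uses the growth conditions and the Gaussian measure of a ball to bound $Z'$ below uniformly. It then estimates $|Z-Z'|$ and $|Z^{-1/2}-(Z')^{-1/2}|$, and bounds three separate integrals.
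\item The argument in~\cite[Theorems 4.1 and 4.2]{Huynh}, following~\cite{Latz}, proves $Z'\to Z$, uses this to dominate the normalized densities, and passes to the limit a second time. It starts from almost everywhere convergence, so here it would also have to be extended to convergence in probability. It gives no error bound.
\item One can pass through the total variation distance, as estimated in~\cite[Theorem 8]{Sprungk} and~\cite[Proposition 3.5]{CL}. This needs a splitting into two terms, an estimate of $|Z-Z'|$ and a comparison of the two metrics. It also loses the square in Eq.~\eqref{e:rate}.
\item The $L^2$ bounds cited in Section~\ref{sec:intro} can do the job of Eq.~\eqref{e:key}. In particular, \cite[Lemma 3.7]{PSD} amounts to Eq.~\eqref{e:key} with $Z$ in place of $Z+Z'$. Our derivation needs neither the orthogonal projection of~\cite{Birge} nor the estimate of $|\sqrt Z-\sqrt{Z'}|$ in~\cite{CD}.
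\end{itemize}

Next we consider the approximation obtained by truncating $u$ in a basis. The continuity assumed below follows from A.1~(ii) and A.2~(iii).

\begin{corollary}\label{cor:1}
Let $G$ and $R$ be continuous, let $\{e_k\}_{k\ge1}$ be an orthonormal basis of $X$, and put $u_N=\sum_{k=1}^N\langle u,e_k\rangle e_k$. Let $\mu_N^y$ be the probability measure whose density with respect to $\mu_0$ is proportional to $\exp(-\Phi(u_N)-R(u_N))$. Then $\Hell(\mu^y,\mu^y_N)\to0$ as $N\to\infty$.
\end{corollary}

\begin{proof}
With $f=e^{-(\Phi+R)/2}$ and $g(u)=f(u_N)$, Eq.~\eqref{e:key} gives
\[
\Hell(\mu^y,\mu^y_N)^2\le\frac1Z\int\big(f(u)-f(u_N)\big)^2\mu_0(du) .
\]
The integrand is at most $1$. It tends to zero for every $u$, since $f$ is continuous and $u_N\to u$. The claim follows by bounded convergence.
\end{proof}

The common lower bound is the only structural hypothesis left in Theorem~\ref{th:3}, and it cannot simply be omitted.

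\begin{remark}
Let $C_0\ne0$ and, for $N\ge2$, choose a half-space $B_N$ with $\mu_0(B_N)=1/N$. Take $\Phi=\Phi_N=R=0$ and $R_N=-(\log N)\mathbf 1_{B_N}$. The condition on $X_\epsilon$ holds with $a_N(\epsilon)=1/N$, and with $b_N(\epsilon)$ equal to $\log N$ for $N<1/\epsilon$ and to $1/N$ otherwise. However,
\[
1-\Hell(\mu^y,\mu^y_{N,N})^2=\frac{1-N^{-1}+N^{-1/2}}{\sqrt{2-N^{-1}}}\to\frac1{\sqrt2} .
\]
\end{remark}

\subsection{The TV-Gaussian prior}

Let $\Omega\subset\R^q$ be bounded and open, and let $X=H^1(\Omega)$ with $\|u\|_X^2=\|u\|_{L^2}^2+\|\nabla u\|_{L^2}^2$. For a fixed $\lambda>0$, the TG prior of~\cite{YHL} is the hybrid prior with
\begin{equation}\label{e:tv}
R(u)=\lambda\int_\Omega\|\nabla u\|_2\,dx .
\end{equation}
For completeness we include the elementary check, also made in~\cite{YHL}, that this term is admissible.

\begin{lemma}
The functional~\eqref{e:tv} is finite, nonnegative and Lipschitz on $X$.
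\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $0\le R(u)\le\lambda|\Omega|^{1/2}\|u\|_X$. Since $R$ is a seminorm, $|R(u)-R(v)|\le R(u-v)\le\lambda|\Omega|^{1/2}\|u-v\|_X$.
\end{proof}

Thus Theorems~\ref{th:1}--\ref{th:3} apply to the TG prior with any measurable forward map, and Corollary~\ref{cor:1} applies with any continuous one.

\section{Conclusions}\label{sec:conclusions}

We have proved the approximation theorem of Yao, Hu and Li by replacing the geometric mean of the two normalization constants with their arithmetic mean. After this step the constant of the approximate posterior can be discarded, together with the assumptions that served to control it. The argument gives the explicit bound~\eqref{e:rate}. Since it uses only that $\mu_0$ is a probability measure, it applies without change to hybrid priors with non-Gaussian reference measures and with other nonnegative regularization terms.

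\end{document}
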